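# Designing Fair Voting Rules without Knowing the Utility Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting rule sees rankings, while the fairness of its decision depends on utilities. Mohsin, Liu, Chen, Rossi, and Xia (2022) measure group fairness by the imbalance between the groups' average utilities, and show that traditional rules can be maximally unfair for some utility function. In this paper, we ask how fair one rule can be for all utility functions at once, if it may divide the decision among $k$ of the $m$ alternatives. For two groups, we find the exact optimum for a single winner. We then show that $\lfloor\log_2 m\rfloor$ alternatives recover the worst-case fairness of a single-winner rule that knows the utility function, whereas anonymous rules need linearly many to achieve any fairness. For $2\le q\le m$ groups, we prove that keeping all group utilities within a factor $\rho>1$ takes
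$$\Theta\left(\frac{q\log(1+(\rho-1)m/q)}{\log\rho}\right)$$
alternatives, with absolute constants. For fixed $k\ge q$, the best factor is $\Theta(m^{1/\lfloor (k-1)/(q-1)\rfloor})$. Finally, we show that the trade-off with economic efficiency has a sharp threshold at half of the optimal Borda welfare.

## 1. Introduction

When the agents in an election belong to different groups, it is natural to ask that the outcome benefit these groups about equally. Mohsin et al. (2022) formalize this by assuming a common utility function over ranks and comparing the groups' average utilities. Their fair voting rules take this function as an input. For two groups with size ratio $z\ge1$, the best fairness that such a rule can always guarantee is $1-1/z$, on a scale from 0 to 1.

Ballots, however, do not reveal the utility function. An alternative ranked first by one group and second by the other is perfectly fair if agents value their top two choices equally. It is as unfair as possible if they care only about their top choice and the first group is the minority. This motivates us to look for decisions that are fair under every utility function simultaneously.

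There are two extreme ways to decide. A single winner is easy to implement but can be very unfair. Dividing time, money or probability equally among all $m$ alternatives is perfectly fair, but selects nothing. We study the range between them: *how many alternatives must a rule keep in order to be fair without knowing the utility function?* We call these alternatives finalists.

For two groups, we determine the best single-winner fairness with and without access to group membership. We also determine, to within one, the number of finalists needed for every fairness level up to $1-1/z$ (Theorems 1–3). Access to group membership reduces this number exponentially.

For any number of groups, we determine up to an absolute constant how many finalists keep all group utilities within a given factor (Theorem 4). We also find the exact exponent of the best factor for a fixed number of finalists (Theorem 5). We then analyze the trade-off with economic efficiency (Theorems 6–7).

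## 2. Related Work

**Group Fairness in Voting.** The closest work is that of Mohsin et al. (2022). Their Theorem 6 shows that each positional scoring rule and Condorcet rule has zero fairness for some utility function and group sizes. They also compare rules experimentally on sampled utility functions, and suggest a distortion-style analysis as future work. They do not optimize over rules when the utility function is unknown, and we know of no later work that does so for their measure. Other objectives have been studied under unknown utilities, including proportional fairness (Ebadian et al., 2022) and group-based metric costs (Amanatidis et al., 2026). These do not bound the ratio between group utilities. Multiplicative parity of the kind we use appears in classification (Foulds et al., 2020).

**Lotteries with Small Support.** Sampling replaces a lottery by a sparse one with small additive error (Althöfer, 1994). Recent work obtains sparse lotteries in metric voting, with support independent of $m$ (Cai et al., 2026; Jia & Peng, 2026). Imbalance is a ratio of utilities that can be of order $1/m$, so a constant additive error does not control it. Our lower bounds show that dependence on $m$ is unavoidable.

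**Sparsification.** We use several established ideas. Geometrically spaced thresholds are a standard way to handle all rank-based objectives together, as in Braverman et al. (2019). Sparsification by repeated partial coloring follows Reis and Rothvoss (2020), and dyadic decomposition of prefixes is standard in discrepancy theory (Matoušek, 1999). The main new ingredients are the lower-bound profiles and the pruning argument in Theorem 5.

## 3. Preliminaries

### 3.1 Voting Rules and Utilities

Let $\mathcal A=\{a_1,\dots,a_m\}$, with $m\ge2$. There are $q\ge2$ groups, and group $g$ has a preference profile $P_g$ of $n_g$ rankings. A *lottery* $p$ is a probability distribution over $\mathcal A$, and its *finalists* are the alternatives with positive probability. A *$k$-finalist rule* maps $(P_1,\dots,P_q)$ to a lottery with at most $k$ finalists. It is *anonymous* if its output is unchanged when votes are exchanged between agents, including agents of different groups.

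A *utility function* is a vector $u_1\ge\dots\ge u_m\ge0$ with $u_1>u_m$. An agent receives $u_j$ from her $j$-th choice. Two examples are $u_{top}=\langle1,0,\dots,0\rangle$ and $u_{rank}=\langle m-1,\dots,0\rangle$. We write $W_g(p,u)$ for the expected average utility of group $g$. When $p$ divides time or a budget, this is the utility actually received.

Let $C_g(a,t)$ be the fraction of group $g$ that ranks $a$ among its top $t$ alternatives, extended to real $t\in[0,m]$ by linear interpolation. For nonnegative weights $w$, let $C_g(w,t)=\sum_a w_aC_g(a,t)$. These functions are nondecreasing in $t$. With $u_{m+1}=0$, we have
$$\sum_a C_g(a,t)=t,\qquad C_g(a,m)=1,\qquad W_g(p,u)=\sum_{t=1}^m(u_t-u_{t+1})C_g(p,t).\tag{1}$$

The *cyclic profile* contains the $m$ cyclic shifts of one ranking, so $C(a,t)=t/m$. By replicating votes, we can form any rational mixture of profiles and obtain any rational ratios of group sizes.

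### 3.2 Tools

**Lemma 1.** *Let $T<m$. For $t=1,\dots,T$, let $c(a,t)\in[0,1]$ be rational capacities that are nondecreasing in $t$ and satisfy $\sum_a c(a,t)\ge t$. Then some profile has $C(a,t)\le c(a,t)$ for all $a$ and $t=1,\dots,T$.*

*Proof.* Set $c(a,t)=1$ for $t>T$. Starting from $C(\cdot,0)=0$, obtain $C(\cdot,t)$ by adding one unit of mass, in rational amounts, without exceeding $c(\cdot,t)$. There is enough spare capacity at each step, and $C(a,m)=1$ for all $a$. The increments form a rational doubly stochastic matrix. By the Birkhoff–von Neumann theorem, it is a rational mixture of permutation matrices. □

We use Carathéodory's theorem in the following form. Given nonnegative weights and $D$ linear functions of them, there are nonnegative weights with at most $D$ nonzero entries on which these functions take the same values. We also use the following result.

**Lemma 2** (Lovett & Meka, 2015). *Let $v_i\in\mathbb R^N$ and $c_i\ge0$ be finitely many vectors and numbers with $\sum_i e^{-c_i^2/16}\le N/16$. Then some $x\in[-1,1]^N$ satisfies $|\langle x,v_i\rangle|\le c_i\|v_i\|_2$ for all $i$ and has at least $N/2$ coordinates equal to $\pm1$.*

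The original statement gives coordinates arbitrarily close to $\pm1$. This version follows by compactness.

## 4. Group Fairness under Unknown Utilities

### 4.1 Fairness for Two Groups

Let $z=n_1/n_2\ge1$. Mohsin et al. (2022) define imbalance as $|W_1-W_2|$ divided by the overall average utility, and fairness as one minus imbalance divided by $1+z$. The fairness of $p$ under $u$ is therefore
$$\varphi(p,u)=1-\frac{|W_1-W_2|}{zW_1+W_2}\in[0,1],$$
with value 1 when both utilities vanish.

**Definition 1** (Robust fairness). The *robust fairness* of a rule $r$ at ratio $z$ is the infimum of $\varphi(r(P_1,P_2),u)$ over all utility functions and all profiles with $n_1/n_2=z$. Its supremum over $k$-finalist rules is $F_k(m,z)$.

**Example 1.** In the *split profile*, the minority ranks $a_1$ first and the majority ranks it second. Within each group, the other alternatives appear in their $m-1$ cyclic shifts equally often. Under $u_{top}$, alternative $a_1$ has fairness 0, and every other alternative has fairness $1-1/z$. So no single-winner rule guarantees more than $1-1/z$ for $u_{top}$, even if it knows this utility function.

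**Definition 2** (Protection). For $\rho\ge1$, a lottery $p$ *$\rho$-protects* group $g$ against group $h$ if $W_h(p,u)\le\rho W_g(p,u)$ for every $u$.

By (1), this is equivalent to
$$C_h(p,t)\le\rho\,C_g(p,t)\qquad\text{for }t=1,\dots,m-1.\tag{2}$$
Necessity follows by taking $u$ to consist of $t$ ones followed by zeros. Condition (2) is invariant under scaling, so we also apply it to nonzero weight vectors.

Define $f(\rho)=\frac{z+1}{z+\rho}$, with $f(\infty)=0$. If $W_2\le W_1$, then $\varphi\ge1-1/z$. If $W_2>W_1$, then $\varphi=f(W_2/W_1)$. This gives the following.

**Remark 1.** If $p$ $\rho$-protects group 1 against group 2, then $\varphi(p,u)\ge\min\{1-1/z,f(\rho)\}$ for every $u$. Otherwise, $\varphi(p,u)<f(\rho)$ for some $u$.

For each fixed $u$, some alternative has $W_2\le W_1$, since $\sum_aW_g(a,u)$ does not depend on $g$. Together with Example 1, this recovers the benchmark $1-1/z$ of Mohsin et al. (2022) for rules that know $u$.

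### 4.2 Fairness for More than Two Groups

The measure above is asymmetric: an outcome that benefits only the majority still has fairness $1-1/z$. To protect every group, we use a stronger requirement.

**Definition 3** (Disparity). The *disparity* of a lottery is the least $\rho\ge1$ for which it $\rho$-protects every group against every other group, or $\infty$ if there is none. Let $K(m,q,\rho)$ be the least $k$ such that every profile has a lottery with at most $k$ finalists and disparity at most $\rho$. Let $\rho_k(m,q)=\inf\{\rho:K(m,q,\rho)\le k\}$.

Disparity $\rho$ gives every pair of groups fairness at least $2/(1+\rho)$, whatever their sizes. For equal sizes this conversion is exact. In particular, $F_k(m,1)=2/(1+\rho_k(m,2))$.

## 5. Fairness Results for Two Groups

Table 1 summarizes our two-group results. We begin with anonymous rules and then design rules that use group membership.

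| Rules | Best robust fairness |
|---|---|
| Anonymous, one winner | $\max\{0,\,1-(m-1)/z\}$ |
| Anonymous, $k\le m/(z+1)$ finalists | $0$ |
| One winner | $\min\{1-1/z,\ (z+1)/(z+m-1)\}$ |
| $k$ finalists, $z>1$ | $(1+o(1))(z+1)\,m^{-1/k}$ |
| $k\ge2$ finalists, $z=1$ | $\Theta(m^{-1/(k-1)})$ |
| $\lfloor\log_2m\rfloor$ finalists | at least $1-1/z$ |

Table 1: Consequences of Theorems 1, 3 and 5. Asymptotic entries fix $k$ and $z$ and let $m\to\infty$.

### 5.1 Anonymous Rules

**Theorem 1 (Fairness for Anonymous Rules).** *An anonymous $k$-finalist rule has robust fairness 0 if $k\le m/(z+1)$. The best robust fairness of an anonymous single-winner rule is $\max\{0,1-(m-1)/z\}$, and Plurality attains it.*

*Proof.* Let $\beta=1/(z+1)$ and $n=n_1+n_2$. If the minority receives a share $\sigma$ of a positive total utility, then $\varphi=1-|\sigma-\beta|/(1-\beta)$.

Take $u_{top}$ and let the votes be copies of the cyclic profile. By anonymity, we may assign votes to groups after seeing the outcome. At most $kn/m$ agents receive positive utility. If $k/m\le\beta$, put all of them in the minority, so that $\sigma=1$ and $\varphi=0$. If $k=1$ and $1/m>\beta$, choose the whole minority from among them. Then $\sigma=m\beta$ and $\varphi=1-(m-1)/z$.

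Conversely, under any $u$, the Plurality winner has total utility at least $nu_1/m$. The minority receives at most $\beta nu_1$. Hence $0\le\sigma\le m\beta$, so $|\sigma-\beta|\le(m-1)\beta$ and $\varphi\ge1-(m-1)/z$. □

### 5.2 Ladder Rules

For $\rho\ge1$, define the *ladder*
$$t_1=1,\qquad t_{j+1}=\lfloor\rho t_j\rfloor+1,$$
and let $\ell=\ell(m,\rho)$ be the number of its terms below $m$. For $j\le\ell$, let
$$G_j(p)=\rho\,C_1(p,t_j)-C_2\bigl(p,\min\{t_{j+1}-1,m\}\bigr).$$

**Definition 4** ($\rho$-ladder rule). The *$\rho$-ladder rule* outputs the lottery at an optimal vertex $(p,v)$ of the linear program
$$\text{maximize }v\qquad\text{subject to}\quad G_j(p)\ge v\ \ (j\le\ell),\quad p\ge0,\quad\sum_ap_a=1.$$

**Example 2.** For $\rho=m-1$ we have $\ell=1$. The rule elects an alternative maximizing
$$(m-1)\cdot(\text{fraction of the majority ranking it first})+(\text{fraction of the minority ranking it last}).$$

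**Theorem 2 (Number of Finalists).** *The $\rho$-ladder rule uses at most $\ell$ finalists and always $\rho$-protects group 1 against group 2. Conversely, let $k\ge1$.*

1. *If $m\ge t_{k+1}$, then on some profile every lottery with this protection has a finalist in each block $B_j=\{a_i:t_j<i\le t_{j+1}\}$, for $j=1,\dots,k$. In particular, $\ell-1$ finalists can be necessary.*
2. *If $m\ge t_{k+1}+t_k$, then on some profile every lottery with this protection has more than $k$ finalists.*

*Proof.* By (1), the uniform lottery has all $G_j\ge0$, so the optimum has $v\ge0$. A vertex in $\mathbb R^{m+1}$ has at least $m+1$ tight constraints. At least $m-\ell$ of them have the form $p_a=0$. For integers $t<m$ with $t_j\le t<t_{j+1}$, monotonicity and $G_j(p)\ge0$ give
$$C_2(p,t)\le\rho C_1(p,t_j)\le\rho C_1(p,t).$$

*Part 1.* Let $\gamma=\max_{j\le k}t_j/t_{j+1}$. Since $\rho\gamma<1$, we can choose a rational $\eta>0$ with $1-\eta>\rho\gamma$. A fraction $1-\eta$ of group 2 votes $a_1\succ\dots\succ a_m$, and the rest follows the cyclic profile. For $t\ge1$,
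$$C_2(a_i,t)>0\ \text{ for all }i,\qquad C_2(a_i,t)>\rho\gamma\ \text{ for }i\le t.\tag{3}$$

We construct group 1 by Lemma 1 with $T=t_k$. Set $t_0=0$. For $t_{j-1}<t\le t_j$, let $c(a_i,t)=\gamma$ if $i\le t_{j+1}$, and $c(a_i,t)=0$ otherwise. These capacities are nondecreasing and sum to $\gamma t_{j+1}\ge t$.

Every $a_i\notin B_j$ satisfies $C_2(a_i,t_j)>\rho C_1(a_i,t_j)$. For $i\le t_j$, this follows from (3) and $C_1\le\gamma$. For $i>t_{j+1}$, it follows from (3) and $C_1=0$. So a lottery that avoids $B_j$ violates (2).

*Part 2.* We extend the capacities to $T=t_{k+1}$. For $t_k<t\le t_{k+1}$, let
$$c(a_i,t)=\begin{cases}\gamma&\text{if }2\le i\le t_k\text{ or }t\le i\le t_{k+1},\\1&\text{otherwise.}\end{cases}$$
They remain nondecreasing. Exactly $t_k+t_{k+1}-t$ alternatives fall in the first case, so the capacities sum to at least $m-t_k-t_{k+1}+t\ge t$.

Suppose a lottery with the required protection has at most $k$ finalists. By the argument for Part 1, it has exactly one in each block and no others. Let $a_i$ be its finalist in $B_k$. All other finalists have indices in $[2,t_k]$. At $t=i<m$, every finalist has $C_1\le\gamma$ and $C_2>\rho\gamma$, contradicting (2). □

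By Remark 1, any fairness level $f(\rho)\le1-1/z$ therefore requires either $\ell(m,\rho)$ or $\ell(m,\rho)-1$ finalists.

### 5.3 Optimal Robust Fairness

**Theorem 3 (Optimal Robust Fairness).**

1. $F_1(m,z)=\min\left\{1-\frac1z,\ \frac{z+1}{z+m-1}\right\}$, *and the rule of Example 2 attains this for all $z$.*
2. *If $m\ge3^k$, then* $\min\{1-1/z,\ f(m^{1/k})\}\le F_k(m,z)\le f(m^{1/k}-2)$.
3. *The 2-ladder rule uses at most $\lfloor\log_2m\rfloor$ finalists and has robust fairness at least $1-1/z$ for every $z$. If $z>2m+1$, every rule with this guarantee needs at least $\lfloor\log_2m\rfloor-1$ finalists.*

*Proof.* We combine Theorem 2 with Remark 1.

(1) The lower bound is the case $\rho=m-1$. Example 1 gives $F_1\le1-1/z$, which settles $m=2$. For $m\ge3$ and $1\le\rho<m-1$, we have $t_2+t_1\le m$, so $F_1\le f(\rho)$. Now let $\rho$ tend to $m-1$.

(2) For $\rho=m^{1/k}$ we have $t_{k+1}>\rho^k=m$, so $\ell\le k$. For $\rho=m^{1/k}-2\ge1$, the inequality $t_{j+1}\le(\rho+1)t_j$ gives $t_{k+1}+t_k\le(\rho+2)^k=m$.

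(3) For $\rho=2$ we have $t_j=2^j-1$ and $\ell=\lfloor\log_2m\rfloor$, and $f(2)\ge1-1/z$. For the converse, take $\rho=2+2/(z-1)$, so that $f(\rho)=1-1/z$. If $z>2m+1$, then $\lfloor\rho t\rfloor=2t$ for all integers $1\le t<m$. Hence $\ell$ is again $\lfloor\log_2m\rfloor$. □

For example, take ten alternatives and an 80–20 split of the agents. Every anonymous rule with at most two finalists has robust fairness 0. Ladder rules with one, two and three finalists guarantee $5/13$, $5/7$ and $3/4$, using $\rho=9$, $3$ and $2$.

## 6. Fairness Results for Any Number of Groups

Imposing the ladder constraints in both directions gives $\ell-1\le K(m,2,\rho)\le2\ell$. We now turn to $q$ groups, first fixing the disparity and then the number of finalists.

### 6.1 Finalists Needed for a Given Disparity

We start with a lemma that reduces the support of a weight vector while approximately preserving many sums. Let $\kappa=2^{-14}$.

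**Lemma 3.** *Take finitely many functions $h_i:\mathcal A\to[0,1]$, with totals $H_i=\sum_ah_i(a)$ and tolerances $0<e_i\le H_i$. Suppose a real $k>0$ satisfies*
$$1+\sum_i\exp\left(-\frac{\kappa k e_i^2}{mH_i}\right)\le\frac k{32}.\tag{4}$$
*Then some $w\ge0$ with $\sum_aw_a=m$ and at most $k$ nonzero entries satisfies $|\sum_aw_ah_i(a)-H_i|\le e_i$ for all $i$.*

*Proof.* Start with all weights equal to 1. While the support has size $N>k$, let $S$ consist of its $\lceil N/2\rceil$ lightest alternatives. Each has weight at most $2m/N$. Apply Lemma 2 in $\mathbb R^S$ to the vector $(w_a)_{a\in S}$ with threshold 0, together with
$$v_i=(w_ah_i(a))_{a\in S},\qquad c_i=4e_i\sqrt{\kappa k/(mH_i)}.$$
Its hypothesis holds by (4), since $k/32\le|S|/16$. After changing the sign of $x$ if necessary, at least $N/8$ coordinates equal $-1$. Replace $w_a$ by $(1+x_a)w_a$ on $S$. This preserves the total weight and leaves a support of size at most $7N/8$.

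Assume inductively that the tolerances hold before this round. Then $\|v_i\|_2^2\le(2m/N)\cdot2H_i$, so the $i$-th sum changes by at most $\frac{e_i}{16}\sqrt{k/N}$. The support sizes in all rounds so far exceed $k$ and decrease geometrically. The total change is therefore at most
$$\frac{e_i}{16}\sum_{j\ge0}(7/8)^{j/2}<e_i.$$
This completes the induction. □

**Theorem 4 (Finalists for a Given Disparity).** *There is an absolute constant $c$ such that, for all $2\le q\le m$ and $\rho>1$,*
$$\frac\Lambda9\le K(m,q,\rho)\le c\Lambda,\qquad\text{where }\Lambda=\frac{q\ln(1+(\rho-1)m/q)}{\ln\rho}.$$

*Proof.* Write $\mu=m/q\ge1$, and note that $\Lambda\ge q$.

**Lower bound.** Let $d=\lfloor q/2\rfloor\ge q/3$ and $m'=\lfloor m/d\rfloor\ge\mu$. Let $J\ge0$ be the largest integer with $t_{J+1}\le m'$.

If $J\ge1$, form $d$ disjoint pairs of groups and give each pair its own set of $m'$ alternatives. Apply Theorem 2(1) to each pair with $k=J$, relabeling the alternatives so that the blocks lie in that pair's set. This gives $K\ge dJ$.

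We also have $K\ge q-1\ge d$. Indeed, let $q-1$ groups have distinct unanimous top choices, and give the last group the cyclic profile. Condition (2) at $t=1$ makes each of these top choices a finalist.

Hence $K\ge d\max\{J,1\}\ge q(J+2)/9$. Finally,
$$\mu\le m'<t_{J+2}\le\frac{\rho^{J+2}-1}{\rho-1},$$
so $q(J+2)\ge\Lambda$.

**Upper bound.** Write $\log^+$ for the positive part of the logarithm. For $\lambda\ge2$ and $y>0$,
$$\sum_{i\ge0}e^{-\lambda^i/y}\le2+\log_\lambda^+y.\tag{5}$$
Indeed, at most $1+\log_\lambda^+y$ terms have $\lambda^i<y$, and the others sum to at most $\sum_{i\ge0}e^{-2^i}<1$. We consider two cases.

*Case 1: $\rho\ge9$.* Let $\lambda=\rho/3\ge\sqrt\rho$. For each group $g$ and each $i\ge0$ with $\lambda^i\le m$, take the function $C_g(\cdot,\lambda^i)$ with tolerance $\lambda^i/2$. Set $k=2^{16}\Lambda\ge4q/\kappa$. By (5), the sum in (4) is at most
$$q\sum_{i\ge0}e^{-\lambda^i/\mu}\le q(2+\log_\lambda\mu)\le4\Lambda.$$
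So Lemma 3 applies. For $t\le m$ with $\lambda^i\le t<\lambda^{i+1}$, the resulting weights satisfy
$$\lambda^i/2\le C_g(w,t)\le3\lambda^{i+1}/2\qquad\text{for every }g.$$
When $\lambda^{i+1}>m$, the second inequality follows from $\sum_aw_a=m$. The disparity is at most $3\lambda=\rho$.

*Case 2: $\rho=1+\delta$ with $0<\delta<8$.* Here $\Lambda\ge(q/\delta)\ln(1+\delta\mu)$. If $\delta\mu\le1$, then $\Lambda\ge m/2$, and the uniform lottery suffices. Otherwise, choose a power of two $Q$ with $50/\delta\le Q<100/\delta$. For each group $g$, take the following functions.

- For each integer $1\le t\le\min\{Q,m\}$, take $C_g(\cdot,t)$, with tolerance $t/Q$.
- For integers $i,j,b\ge0$ with $(b+1)2^{i+j}\le\min\{m,2^{i+1}Q\}$, take $C_g(\cdot,(b+1)2^{i+j})-C_g(\cdot,b2^{i+j})$, with tolerance $2^{i-j/2}$.

For given $g,i,j$, there are at most $2^{1-j}Q$ functions of the second kind, each with total $2^{i+j}$. If $k\ge qQ/\kappa$, each contributes at most $\exp(-2^iQ/(4^j\mu))$ to (4). By (5), the sum in (4) is at most
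$$qQ+qQ\sum_{j\ge0}2^{1-j}\bigl(2+2j+\log_2^+(\mu/Q)\bigr)=qQ\bigl(17+4\log_2^+(\mu/Q)\bigr).$$
This is $O(\Lambda)$, because $Q<100/\delta$, $\mu/Q\le\delta\mu$ and $\delta\mu>1$. So Lemma 3 applies with $k=c\Lambda$ for a large absolute constant $c$.

We claim that $|C_g(w,t)-t|\le5t/Q$ for all integers $1\le t\le m$. This is immediate for $t\le Q$. Otherwise, choose $i$ with $2^iQ<t\le2^{i+1}Q$. Let $t'\le\min\{m,2^{i+1}Q\}$ be a multiple of $2^i$. Its binary expansion splits $(0,t']$ into intervals from our list, with at most one for each $j$. Thus
$$|C_g(w,t')-t'|\le2^i\sum_{j\ge0}2^{-j/2}<4\cdot2^i.$$
Round $t$ down and up to multiples of $2^i$ and use monotonicity. If rounding up exceeds $m$, use $C_g(w,t)\le m<t+2^i$ instead. The error at $t$ is at most $5\cdot2^i\le5t/Q$, as claimed.

The disparity is therefore at most $(Q+5)/(Q-5)$. This is at most $1+\delta$, since $Q\ge50/\delta\ge5+10/\delta$. □

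**Remark 2.** The upper bound does not require the groups to be disjoint. It therefore covers fairness under composition, which Mohsin et al. (2022) leave for future work. For $d$ binary attributes and $0<\delta\le1$, $O((d/\delta)\log m)$ finalists keep all $2d$ group utilities within a factor $1+\delta$.

### 6.2 Best Disparity for a Given Number of Finalists

For fixed $k$, constant factors in Theorem 4 affect the exponent of $m$. Preserving $L$ thresholds by Carathéodory's theorem costs $q$ finalists per threshold. We show that $q-1$ is the right cost. The idea is that the first group to pass a given utility level needs no finalist reserved for it at that level.

**Theorem 5 (Disparity for a Given Number of Finalists).** *Let $L=\lfloor(k-1)/(q-1)\rfloor$. If $L=0$ and $m\ge2q$, then $\rho_k(m,q)=\infty$. If $L\ge1$, then*
$$\left\lfloor\frac{m^{1/L}}{4q^2}\right\rfloor\le\rho_k(m,q)\le2k^2m^{1/L}.$$

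*Proof.* **Upper bound.** Let $y_j=m^{j/L}$ and $D=qL+1\le2k$. Apply Carathéodory's theorem to the all-ones vector. This gives $w^0\ge0$ with at most $D$ nonzero entries, total weight $m$, and $C_g(w^0,y_j)=y_j$ for all $g$ and $0\le j<L$.

For integers $1\le t\le m$, let $M_g(w,t)=\max_aw_aC_g(a,t)$. Call $w$ *admissible* if $0\le w\le w^0$ and:

1. $M_g(w,1)\ge1/D$ for all $g$.
2. For $1\le j<L$ and all $t$, if $\max_gM_g(w,t)>y_j$, then $\min_gM_g(w,t)\ge y_j/D$.

The vector $w^0$ is admissible. Condition 1 follows from $C_g(w^0,1)=1$. For Condition 2, $M_g(w^0,t)>y_j$ forces $t>y_j$, so every group $h$ has $D\,M_h(w^0,t)\ge C_h(w^0,t)\ge y_j$. The admissible set is compact, so we may choose an admissible $w$ of least total weight.

For each $g$, mark an alternative attaining $M_g(w,1)$. For each $1\le j<L$, let $s_j$ be the first $t$, if any, at which some group has $M_g(w,t)>y_j$, and let $g_j$ be such a group. For each $g\ne g_j$, mark an alternative attaining $M_g(w,s_j)$. We have marked at most $q+(q-1)(L-1)\le k$ alternatives.

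Suppose an unmarked alternative has positive weight. Divide its weight by $D$, obtaining $w'$. The marks preserve Condition 1. If $\max_gM_g(w',t)>y_j$, then $s_j$ exists and $t\ge s_j$, since $w'\le w$. For $g\ne g_j$, the marked alternative gives $M_g(w',t)\ge y_j/D$. For the remaining group,
$$M_{g_j}(w',t)\ge M_{g_j}(w,s_j)/D>y_j/D.$$
So $w'$ is admissible, contradicting minimality. Hence $w$ has at most $k$ nonzero entries.

Now fix $t$. Let $j$ be the largest index in $\{1,\dots,L-1\}$ with $\max_gM_g(w,t)>y_j$, or let $j=0$ if there is none. All weights are at most $y_L=m$, so every group satisfies $y_j/D\le M_g(w,t)\le y_{j+1}$. Consequently $y_j/D\le C_g(w,t)\le ky_{j+1}$. The disparity is at most $kDm^{1/L}\le2k^2m^{1/L}$.

**Lower bound.** Let $R\ge2$ be an integer with $m\ge2q(2qR)^L$. We construct a profile on which disparity below $R$ requires $(q-1)(L+1)+1>k$ finalists. This suffices. For $L=0$, any $R$ is allowed. For $L\ge1$, take $R=\lfloor m^{1/L}/(4q^2)\rfloor$; the bound is trivial if this is below 2.

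Let $\tau_{-1}=0$ and $\tau_j=2(2qR)^j$ for $0\le j\le L$. Choose an alternative $a^*$ and disjoint sets $A_{j,g}$ of other alternatives, for $0\le j\le L$ and $1\le g<q$, with
$$|A_{j,g}|=2R\tau_j\quad(j<L),\qquad|A_{L,g}|=\tau_L.$$
By induction, $1+\sum_{i<j}\sum_g|A_{i,g}|\le\tau_j$ for $0\le j\le L$. So we use at most $q\tau_L\le m$ alternatives.

Every agent in group $q$ ranks $a^*$ first. Half of the group continues with the sets $A_{j,g}$ in increasing order of $j$. The other half uses the cyclic shifts of the remaining $m-1$ alternatives. Thus $C_q(a,\tau_j)>0$ for every $a$, and $C_q(a,\tau_j)\ge1/2$ for $a\in A_{i,g}$ with $i<j$.

For $g<q$, apply Lemma 1 with $T=\tau_L$ and
$$c(a,t)=\begin{cases}\min\{t,\tau_j\}/|A_{j,g}|&\text{if }a\in A_{j,g}\text{ and }t>\tau_{j-1},\\0&\text{otherwise.}\end{cases}$$
These capacities are nondecreasing and at most 1. For $\tau_{j-1}<t\le\tau_j$, the set $A_{j,g}$ alone has total capacity $t$.

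Let $p$ have disparity $\rho<R$. At $t=\tau_j$, an alternative outside $A_{j,g}$ has either $C_g=0<C_q$, or $C_g\le1/(2R)$ and $C_q\ge1/2$. In both cases $C_q>\rho C_g$. So $p$ has a finalist in each of the $(q-1)(L+1)$ sets.

At $t=1$, the capacities of group 1 sum to exactly 1, so all are attained. The finalist in $A_{0,1}$ therefore gives $C_1(p,1)>0$. This forces $C_q(p,1)>0$, so $a^*$ is a further finalist. □

## 7. Trade-off between Fairness and Efficiency

Following Mohsin et al. (2022), for $\alpha\in[0,1]$ we call a rule *$\alpha$-efficient* if its overall average utility under $u_{rank}$ is always at least $\alpha$ times that of the Borda winner.

**Theorem 6 (Efficiency Threshold).** *Consider two groups.*

1. *For every $\rho\ge1$, some $\frac12$-efficient rule with at most $\ell(m,\rho)+1$ finalists has robust fairness at least $\min\{1-1/z,f(\rho)\}$.*
2. *Let $\alpha>\frac12$, and suppose $\rho=(2\alpha-1)(m-1)-2\ge1$. Every $\alpha$-efficient rule, with any number of finalists, has robust fairness at most $f(\rho)$. This is $O(1/m)$ for fixed $\alpha$ and $z$.*

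*Proof.* (1) Maximize overall rank utility over lotteries with all $G_j\ge0$. An optimal vertex has at most $\ell+1$ finalists and gives the protection of Theorem 2. The uniform lottery is feasible and has value $(m-1)/2$, while no alternative has value above $m-1$.

(2) The hypothesis implies $m\ge4$. On the split profile, $a_1$ has overall rank utility between $m-2$ and $m-1$. The other alternatives have a common value of at most $(m-1)/2$. If $a_1$ receives probability $\pi$, efficiency requires
$$(1+\pi)(m-1)/2\ge\alpha(m-2),$$
so $\pi(m-1)\ge\rho$. Under $u_{top}$, we have $W_2=\pi$ and $W_1\le1/(m-1)$. Hence $\varphi\le f(\rho)$. □

This loss comes from the fairness requirement. Our last result shows that, on each individual profile, limiting the number of finalists costs little more.

**Theorem 7.** *For every profile with $q$ groups, lottery $p$ and $0<\delta\le1$, there is a lottery $p'$ with $O((q/\delta)\log(m/\delta))$ finalists such that $W_g(p',u)\ge W_g(p,u)/(1+\delta)^2$ for all $g$ and $u$. Its disparity is at most $(1+\delta)^2$ times that of $p$.*

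*Proof.* Let $w_a=p_a+\delta/m$. This adds $\delta t/m$ to every $C_g(p,t)$, so it does not increase disparity. On $[1,m]$, each $C_g(w,\cdot)$ increases continuously from at least $\delta/m$ to $1+\delta$. For each group, cut $[1,m]$ into $O(\delta^{-1}\log(m/\delta))$ intervals on which this function grows by a factor of at most $1+\delta$.

Carathéodory's theorem gives $w'$ of the required support size that agrees with $w$ at all of each group's endpoints. By monotonicity, $C_g(w',t)$ is within a factor $1+\delta$ of $C_g(w,t)$ throughout $[1,m]$. Its total weight is $1+\delta$. Take $p'=w'/(1+\delta)$ and apply (1) and (2). □

## 8. Conclusions and Future Work

We studied voting rules that must be fair to groups under every common utility function. The best single winner has fairness of order at most $1/m$ for fixed group proportions. Logarithmically many finalists restore constant fairness, provided that the rule sees group membership. We gave tight bounds on the number of finalists for any number of groups.

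Several questions remain. The constant in Theorem 4 is large, and even for two groups a factor of two separates our bounds $\ell-1$ and $2\ell$. Our lower bounds also let the number of agents grow with $m$, so small electorates may need fewer finalists. Finally, we assume sincere votes, and it would be interesting to know how much robust fairness survives when groups vote strategically.

## References

Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, *199*, 339–355.

Amanatidis, G., Anshelevich, E., Jerrett, C., & Voudouris, A. A. (2026). Metric distortion under group-fair objectives. *Autonomous Agents and Multi-Agent Systems*, *40*, 14.

Braverman, V., Jiang, S. H.-C., Krauthgamer, R., & Wu, X. (2019). Coresets for ordered weighted clustering. In *Proceedings of the 36th International Conference on Machine Learning*.

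Cai, Z., Gao, D. D., Ramakrishnan, P., & Wang, K. (2026). Distortion of metric voting with bounded randomness. arXiv:2602.08871.

Ebadian, S., Kahng, A., Peters, D., & Shah, N. (2022). Optimized distortion and proportional fairness in voting. In *Proceedings of the 23rd ACM Conference on Economics and Computation*.

Foulds, J. R., Islam, R., Keya, K. N., & Pan, S. (2020). An intersectional definition of fairness. In *Proceedings of the 36th IEEE International Conference on Data Engineering*.

Jia, J., & Peng, B. (2026). Robust lottery compression for metric voting: A transfer principle for bounded randomness. arXiv:2608.26854.

Lovett, S., & Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, *44*(5), 1573–1582. See Theorem 4 of arXiv:1203.5747.

Matoušek, J. (1999). *Geometric Discrepancy: An Illustrated Guide*. Springer.

Mohsin, F., Liu, A., Chen, P.-Y., Rossi, F., & Xia, L. (2022). Learning to design fair and private voting rules. *Journal of Artificial Intelligence Research*, *75*, 1139–1176.

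Reis, V., & Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. In *Proceedings of the 31st ACM-SIAM Symposium on Discrete Algorithms*.
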